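\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfV}{\mathbf V}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfn}{\mathbf n}
\newcommand{\hy}{\widehat{\mathbf y}}
\newcommand{\clO}{\mathcal O}
\newcommand{\clS}{\mathcal S}
\newcommand{\clU}{\mathcal U}
\newcommand{\fka}{\mathfrak a}
\newcommand{\fkD}{\mathfrak D}
\newcommand{\fkL}{\mathfrak L}
\newcommand{\fkV}{\mathfrak V}
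\newcommand{\oL}{\overline{\mathfrak L}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}

\begin{document}

\title[Stabilization under dynamic slip conditions]{A short proof of the stabilizability of Navier--Stokes flows under dynamic slip boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A one-page proof is given of the theorem of Priyasad and Rodrigues on feedback stabilization of Navier--Stokes flows, under dynamic slip boundary conditions, to a trajectory bounded in $W^{1,2}$. It consists of a Riemann sum, one compactness argument, and the energy inequality. The actuators need only occupy a fixed fraction of each cell of a fine measurable partition of the domain. The argument yields any prescribed decay rate in the energy norm, with a gain threshold independent of the partition. In two dimensions it covers all weak solutions and all initial times. In three dimensions it does so under the energy equality, which the original proof uses, and it also covers Leray--Hopf solutions, from time zero and from almost every later time.
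\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\bbR^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, possibly multiply connected, with outward unit normal $\bfn$. Following Priyasad and Rodrigues~\cite{PR}, we study the controlled flow
\begin{subequations}\label{sys}
\begin{align}
&\partial_t\bfy=\nu\Delta\bfy-(\bfy\cdot\nabla)\bfy+\nabla p+\mathbf f+\textstyle\sum_k u_k\Phi_k,&&\diver\bfy=0&&\text{in }\Omega,\\
&\beta\,\partial_t\bfy=-\fkD\bfy-\nu\fkL\bfy+\mathbf g,&&\bfy\cdot\bfn=0&&\text{on }\partial\Omega.
\end{align}
\end{subequations}
The constants $\nu,\beta$ are positive and $\mathbf f,\mathbf g$ are given forces. The finitely many fields $\Phi_k(x)$ are the actuators, and $u(t)$ is the input.

Write $L^2_\partial$ for the space of square integrable tangent fields on $\partial\Omega$. The boundary operator $\fkL$ is tied to a bounded linear map $\oL\colon W^{1,2}(\Omega,\bbR^d)\to L^2(\Omega,\bbR^{d_1})$ by the Green formula
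\begin{equation}\label{green}
(\Delta w,z)_{L^2}=-(\oL w,\oL z)_{L^2}+(\fkL w,z)_{L^2_\partial},
\end{equation}
for smooth solenoidal $w,z$ tangent to $\partial\Omega$. Navier, vorticity-type, and Neumann conditions arise when $\oL$ is, respectively, a multiple of the symmetric gradient, the curl, and the gradient. The operator $\fkD\colon\fkV\to\fkV'$, on a dense subspace $\fkV\subset L^2_\partial$, is symmetric, and $\langle\fkD\psi,\psi\rangle\ge\alpha\norm{\psi}{L^2_\partial}^2$ with $\alpha>0$. The model cases are $\alpha\mathbf 1$ and $\alpha\mathbf 1+\Delta_\partial$, where $\Delta_\partial\ge0$ is the Laplace--Beltrami operator.

\subsection{Stabilization to a target trajectory}
Let $\hy$ solve~\eqref{sys} with $u=0$. Denote by $y=\bfy-\hy$ the error, by $\varphi$ its boundary value, and put $Y=(y,\varphi)$. We want a feedback $u=Ky$ for which
\begin{equation}\label{goal}
\norm{Y(t)}{\bfH,\beta}\le\rme^{-\mu(t-s)}\norm{Y(s)}{\bfH,\beta}\quad\text{for }t\ge s,
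\qquad\text{where}\quad\norm{Y}{\bfH,\beta}^2\coloneqq\norm{y}{L^2}^2+\beta\norm{\varphi}{L^2_\partial}^2.
\end{equation}
For targets bounded in $W^{1,2}$, the main result of~\cite{PR} says that a large multiple of an orthogonal projection achieves this, once enough actuators are spread over $\Omega$. The rate is $\mu=\alpha/(2\beta)$ in \cite[Thm.~6.1]{PR} and $\mu=\alpha/\beta$ in \cite[Thm.~2.2]{PR}. Our purpose is to give a simpler proof, for the same actuators and the same feedback.

\subsection{On the literature}
Stabilization of Navier--Stokes flows to time-dependent targets by finitely many interior actuators goes back to~\cite{BRS}. The proof in~\cite{PR} follows the method of~\cite{Rod,KRW,RS}, which splits the state by an oblique projection and applies a Poincar\'e-like inequality to the part orthogonal to the actuators. For static vorticity-type conditions in the plane and another feedback, \cite{RS} already obtains arbitrary rates, with independent thresholds for the gain and the number of actuators.

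A second method, due to Azouani and Titi~\cite{AT}, starts from an error estimate for an interpolant built, for instance, from local averages. Such estimates come from Poincar\'e inequalities on the cells; see~\cite{CH} for averages over subsets of the cells.

Closest to our argument is the work of Del Sarto and Priyasad~\cite{DP} on data assimilation from boundary observations, in the plane and under static Navier conditions. They require only that the norms of the observations converge, and they obtain a spectral gap by two successive limits. The density argument in Lemma~\ref{lem:riemann} is the one they use for boundary averages in \cite[Ex.~2.2]{DP}. The contradiction argument in Section~\ref{sec:proofmono} is modeled on the classical proof of the Ehrling--Lions lemma \cite[Ch.~III, Lem.~2.1]{Temam}.

\subsection{Contents}
Section~\ref{sec:result} states the result and compares it with~\cite{PR}. Sections~\ref{sec:setting} and~\ref{sec:weak} recall the setting and the notion of solution. The proof is in Sections~\ref{sec:mono} and~\ref{sec:stab}. Section~\ref{sec:sat} checks the hypotheses for the examples of~\cite{PR}.

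\section{Stabilization with dynamic boundary conditions}\label{sec:result}

\subsection{Contribution and approach}
The energy balance asks us to dominate the convection term, the interior energy, and the boundary energy. These are controlled by the norms of $L^4(\Omega)$, $L^2(\Omega)$, and $L^2(\partial\Omega)$, and $W^{1,2}(\Omega)$ maps compactly into all three spaces. We therefore treat them together. By compactness, it is enough to know that no \emph{fixed} nonzero field escapes the feedback as the mesh tends to zero. This is a statement about Riemann sums, and it involves no derivatives.

The following steps of~\cite{PR} are no longer needed:
\begin{itemize}
\item the uniform Sobolev extension operators on the cells (Assumption~5.1 and Section~7.4 there);
\item the four Poincar\'e-like inequalities (Section~5.2);
\item the linear independence of the projected actuators, the auxiliary regular fields, and the oblique projections (Section~5.3);
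\item the interpolation and Young inequalities in the decay estimate (Section~6).
\end{itemize}
Nor do we need an interpolant estimate as in~\cite{AT}. As in the theorems of~\cite{PR}, the thresholds are shown to exist and are not computed.

\subsection{Main result}

\subsubsection{The actuators}
Let $0<\theta\le1$ and $h>0$. A \emph{$(\theta,h)$-placement} is a partition of $\Omega$ into measurable cells $\clO_1,\dots,\clO_m$, together with measurable sets $\omega_i\subset\clO_i$, such that
\begin{equation}\label{placement}
\diam\clO_i\le h,\qquad\vol\omega_i\ge\theta\vol\clO_i>0,\qquad 1\le i\le m.
\end{equation}
Its actuators $\Phi_k$ are the $dm$ fields $1_{\omega_i}e_j$, where $e_1,\dots,e_d$ is the standard basis of $\bbR^d$. Their span is denoted by $\clU$. All the configurations of~\cite{PR} are of this kind; see Section~\ref{sec:geom}.

\subsubsection{The feedback-input operator}
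Set
\[
H\coloneqq\{v\in L^2(\Omega,\bbR^d)\mid\diver v=0,\ (v\cdot\bfn)|_{\partial\Omega}=0\},\qquad V\coloneqq H\cap W^{1,2}(\Omega,\bbR^d).
\]
Let $\Pi$ be the orthogonal projection of $L^2(\Omega,\bbR^d)$ onto $H$, and $P$ that of $H$ onto $\Pi\clU$. As in~\cite{PR}, for a gain $\lambda\ge0$ the input is chosen so that
\begin{equation}\label{feedback}
\Pi\textstyle\sum_ku_k\Phi_k=-\lambda Py.
\end{equation}
Explicitly, $u=-\lambda G^+[(\Phi_k,y)_{L^2}]_k$, where $G^+$ is the inverse of the Gram matrix $G=[(\Pi\Phi_k,\Pi\Phi_l)_{L^2}]$, or its pseudoinverse if $G$ is singular. Only~\eqref{feedback} will be used.

\subsubsection{Stabilizability}
Solutions are those of the equation for the error $Y$, as defined in Section~\ref{sec:weak}.

\begin{theorem}\label{th:intro}
Let $\Omega$ be smooth, with one of the three operators $\oL$ and one of the two operators $\fkD$ listed above. Let $\hy\in L^\infty(\bbR_+,V)$, fix $\theta$, and let a $(\theta,h_M)$-placement be given for each $M\in\mathbb N$, with $h_M\to0$. For every $\mu>0$ there are $M_*$ and $\lambda_*$ such that, for $M\ge M_*$ and $\lambda\ge\lambda_*$, the feedback~\eqref{feedback} has the following effect.
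\begin{enumerate}
\item[(i)] If $d=2$, every weak solution satisfies~\eqref{goal} for all $t\ge s\ge0$.
\item[(ii)] If $d=3$, the same holds for every weak solution with the energy equality. Every Leray--Hopf solution satisfies~\eqref{goal} for $s=0$ and almost every $s>0$, and all $t\ge s$.
\end{enumerate}
The conclusion holds also on Lipschitz domains, such as polygons, under Assumptions~\ref{ass:norm} and~\ref{ass:dense}.
\end{theorem}

The general version is Theorem~\ref{th:main}. The rates of~\cite{PR} are the cases $\mu=\alpha/(2\beta)$ and $\mu=\alpha/\beta$, so the boundary parameters do not in fact limit the rate. Two points in the comparison need care.

First, for $d=3$, \cite[Thm.~6.1]{PR} is worded for every weak solution and all $s$. Its proof starts by testing the equation with the solution, so it presupposes the energy equality. To our knowledge this equality is not known for arbitrary three-dimensional weak solutions; see~\cite{WWY} for sufficient conditions. We recover the full conclusion whenever that first step is valid, and we add the Leray--Hopf case, which includes the Galerkin limits constructed in~\cite{PR}. We claim nothing for three-dimensional weak solutions outside the Leray--Hopf class.

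Second, \cite[Thm.~2.2]{PR} has the constant $1$ in front of the exponential, in the space $L^2\times L^2_\partial$. We give that space the weighted norm in~\eqref{goal}, as its proof does. In the unweighted norm, \eqref{goal} gives the constant $\max\{\beta,\beta^{-1}\}^{1/2}$, and Remark~\ref{rem:weight} shows that the constant $1$ can fail.

\section{Mathematical setting}\label{sec:setting}

We give $\bfH\coloneqq H\times L^2_\partial$ the scalar product $(\cdot,\cdot)_{\bfH,\beta}$ of the norm in~\eqref{goal}, and define
\[
\bfV\coloneqq\{(z,\psi)\in V\times\fkV\mid\psi=z|_{\partial\Omega}\}.
\]
For $Y=(y,\varphi)$ and $Z=(z,\psi)$ in $\bfV$, put
\[
\fka(Y,Z)\coloneqq\nu(\oL y,\oL z)_{L^2}+\langle\fkD\varphi,\psi\rangle,\qquad\norm{Y}{\bfV}^2\coloneqq\fka(Y,Y)+\norm{y}{L^2}^2.
\]
The next three hypotheses correspond to Assumptions~3.2, 3.3, and~4.1 of~\cite{PR}.

\begin{assumption}\label{ass:norm}
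On $V$, the norm $(|\oL v|_{L^2}^2+\norm{v}{L^2}^2)^{1/2}$ is equivalent to the $W^{1,2}$-norm.
\end{assumption}

\begin{assumption}\label{ass:dense}
The space $\bfV$ is a Hilbert space and is dense in $\bfH$.
\end{assumption}

\begin{assumption}\label{ass:target}
The target $\hy$ is locally bounded in $H$, and $\widehat C\coloneqq\norm{\nabla\hy}{L^\infty(\bbR_+,L^2)}<\infty$.
\end{assumption}

On a bounded Lipschitz domain with $d\le3$, the embedding $W^{1,2}(\Omega)\to L^4(\Omega)$ and the trace map $W^{1,2}(\Omega)\to L^2(\partial\Omega)$ are compact \cite[Ch.~2, Sect.~6]{Necas}. Thus, with
\[
\norm{v}{*}^2\coloneqq\norm{v}{L^4}^2+\norm{v}{L^2}^2+\norm{v|_{\partial\Omega}}{L^2_\partial}^2,\qquad v\in V,
\]
we have
\begin{equation}\label{compact}
v_n\rightharpoonup v\ \text{ weakly in }V\quad\Longrightarrow\quad\norm{v_n-v}{*}\to0.
\end{equation}
Finally, let $b(v,w,z)\coloneqq\int_\Omega((v\cdot\nabla)w)\cdot z\,\rmd x$. For $v,w,z\in V$, the H\"older inequality and integration by parts give
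\begin{equation}\label{b}
|b(v,w,z)|\le\norm{v}{L^4}\norm{\nabla w}{L^2}\norm{z}{L^4},\qquad b(v,w,z)=-b(v,z,w).
\end{equation}

\section{Weak solutions}\label{sec:weak}

Subtracting the equations for $\bfy$ and $\hy$, and using~\eqref{green} and~\eqref{feedback}, we obtain the error system \cite[Eq.~(3.10)]{PR}:
\begin{equation}\label{weak}
\tfrac{\rmd}{\rmd t}(Y,Z)_{\bfH,\beta}+\fka(Y,Z)+\lambda(Py,z)_{L^2}+b(y,\hy,z)+b(\hy+y,y,z)=0
\end{equation}
for all $Z=(z,\psi)\in\bfV$. A \emph{weak solution} is a function $Y=(y,\varphi)\in L^2_{\rm loc}([0,\infty),\bfV)$, weakly continuous in $\bfH$, that satisfies~\eqref{weak} in the sense of distributions in time. We associate with it
\[
E\coloneqq\norm{Y}{\bfH,\beta}^2,\qquad D\coloneqq\fka(Y,Y)+\lambda\norm{Py}{L^2}^2+b(y,\hy,y),
\]
and the set $\clS(Y)$ of times $s\ge0$ from which the energy inequality holds:
\begin{equation}\label{energy}
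E(t)+2\int_s^tD(r)\,\rmd r\le E(s)\qquad\text{for all }t\ge s.
\end{equation}
We call $Y$ a \emph{Leray--Hopf solution} if $\clS(Y)$ contains $0$ and almost every $s>0$. The \emph{energy equality} means equality in~\eqref{energy} for all $t\ge s\ge0$; in that case $\clS(Y)=[0,\infty)$.

The next lemma is classical. It serves only to identify the solutions to which Theorem~\ref{th:main} applies.

\begin{lemma}\label{lem:energy}
Let Assumptions~\ref{ass:norm}--\ref{ass:target} hold. For $d=2$, every weak solution satisfies the energy equality. For $d=3$, weak solutions obtained as Galerkin limits, as in \cite[Sect.~4]{PR}, are Leray--Hopf solutions.
\end{lemma}

\begin{proof}
For $d=2$, the Ladyzhenskaya inequality $\norm{v}{L^4}^2\le C\norm{v}{L^2}\norm{v}{W^{1,2}}$ gives $y\in L^4(0,T;L^4)$ for every $T$. By~\eqref{b} and~\eqref{weak}, $\dot Y\in L^2(0,T;\bfV')$, with $\bfH$ as pivot space. Together with $Y\in L^2(0,T;\bfV)$, this implies that $E$ is absolutely continuous and $\dot E=2\langle\dot Y,Y\rangle$ \cite[Ch.~III, Lem.~1.2]{Temam}. Since $b(\hy+y,y,y)=0$, we get $\dot E=-2D$.

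For $d=3$, the Galerkin approximations satisfy the energy equality. They converge to $Y$ weakly in $L^2(0,T;\bfV)$, strongly in $L^2(0,T;\bfH)$, and, along a subsequence, in $\bfH$ at time $0$ and at almost every time. By interpolation between $L^2$ and $L^6$, their first components converge in $L^2(0,T;L^4)$. Hence the last two terms of $\int_s^tD$ converge, while the first is weakly lower semicontinuous. This proves the inequality in~\eqref{energy} when $s$ and $t$ are times of convergence. Weak continuity extends it to all $t\ge s$.
\end{proof}

\section{Monotonicity of diffusion plus feedback}\label{sec:mono}

\begin{theorem}\label{th:mono}
Let Assumption~\ref{ass:norm} hold, and let $0<\theta\le1$ and $\zeta>0$. There are $h_*,\lambda_*>0$ such that, for every $(\theta,h)$-placement with $h\le h_*$ and every $\lambda\ge\lambda_*$,
\[
\nu|\oL v|_{L^2}^2+\lambda\norm{Pv}{L^2}^2\ge\zeta\norm{v}{*}^2\qquad\text{for all }v\in V.
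\]
\end{theorem}

The proof, in Section~\ref{sec:proofmono}, uses one property of the actuators.

\subsection{An auxiliary Riemann sum}

\begin{lemma}\label{lem:riemann}
Let $P_n$ be the projection $P$ of a $(\theta,h_n)$-placement, where $h_n\to0$. Then
\[
\liminf_{n\to\infty}\norm{P_nv}{L^2}\ge\sqrt\theta\,\norm{v}{L^2}\qquad\text{for every }v\in H.
\]
\end{lemma}

\begin{proof}
We omit the index $n$ from $\clO_i$, $\omega_i$, and $\clU$. The orthogonal projection of $L^2(\Omega,\bbR^d)$ onto $\clU$ is $Q_nw=\sum_i\overline w_i1_{\omega_i}$, where $\overline w_i$ is the mean of $w$ over $\omega_i$. If $w$ is continuous on $\overline\Omega$, then $\sum_i\overline w_i1_{\clO_i}\to w$ uniformly, because $\omega_i\subset\clO_i$ and $\diam\clO_i\le h_n$. Therefore
\[
\norm{Q_nw}{L^2}^2=\sum_i|\overline w_i|^2\vol\omega_i\ \ge\ \theta\sum_i|\overline w_i|^2\vol\clO_i\ \longrightarrow\ \theta\norm{w}{L^2}^2.
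\]
The field $v-P_nv$ belongs to $H$ and is orthogonal to $\Pi\clU$, hence also to $\clU$. Thus $Q_nv=Q_nP_nv$, and
\[
\norm{P_nv}{L^2}\ge\norm{Q_nv}{L^2}\ge\norm{Q_nw}{L^2}-\norm{v-w}{L^2}.
\]
Take the lower limit in $n$, and then let the continuous field $w$ tend to $v$ in $L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mono}}\label{sec:proofmono}
Suppose that the choice $(h_*,\lambda_*)=(1/n,n)$ fails for every $n$. Then there are $(\theta,1/n)$-placements, with projections $P_n$, and fields $v_n\in V$ such that
\[
\norm{v_n}{*}=1,\qquad\nu|\oL v_n|_{L^2}^2+n\norm{P_nv_n}{L^2}^2<\zeta.
\]
By Assumption~\ref{ass:norm}, $(v_n)$ is bounded in $V$. Pass to a subsequence with weak limit $v\in V$. By~\eqref{compact}, $\norm{v}{*}=1$ and
\[
\norm{P_nv}{L^2}\le\norm{P_nv_n}{L^2}+\norm{v-v_n}{L^2}\longrightarrow0.
\]
Lemma~\ref{lem:riemann} now gives $v=0$, a contradiction.\qed

\section{Stabilizability}\label{sec:stab}

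\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:norm}--\ref{ass:target} hold, and let $0<\theta\le1$ and $\mu>0$. There are $h_*,\lambda_*>0$ such that, for every $(\theta,h)$-placement with $h\le h_*$ and every $\lambda\ge\lambda_*$, each Leray--Hopf solution of~\eqref{weak} satisfies
\[
\norm{Y(t)}{\bfH,\beta}\le\rme^{-\mu(t-s)}\norm{Y(s)}{\bfH,\beta}\qquad\text{for all }s\in\clS(Y)\text{ and }t\ge s.
\]
In particular, the estimate holds for all $t\ge s\ge0$ for every weak solution with the energy equality, and so for every weak solution if $d=2$. The thresholds depend only on $\Omega$, $\oL$, $\nu$, $\theta$, and $\widehat C+\mu\max\{1,\beta\}$.
\end{theorem}

\begin{proof}
Take $h_*,\lambda_*$ from Theorem~\ref{th:mono} with $\zeta\coloneqq\widehat C+\mu\max\{1,\beta\}$. At almost every time $Y\in\bfV$, so that $\varphi=y|_{\partial\Omega}$. Using $\fkD\ge0$ and~\eqref{b}, we find
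\[
D\ \ge\ \zeta\norm{y}{*}^2-\widehat C\norm{y}{L^4}^2\ \ge\ \mu\max\{1,\beta\}\norm{y}{*}^2\ \ge\ \mu E.
\]
Under the energy equality this says $\dot E\le-2\mu E$, and we are done. By Lemma~\ref{lem:energy}, this case includes $d=2$.

For a Leray--Hopf solution, let $s\in\clS(Y)$ and $t>s$. Since $D\ge0$, \eqref{energy} gives $E(r)\ge E(t)$ for almost every $r\in(s,t)$. A second use of~\eqref{energy} gives
\[
\bigl(1+2\mu(t-s)\bigr)E(t)\le E(s).
\]
Apply this inequality on each interval of a subdivision of $[s,t]$ into $n$ parts, with interior nodes in $\clS(Y)$. As $\clS(Y)$ is dense, the nodes can approach the equidistant ones. Hence $(1+2\mu(t-s)/n)^nE(t)\le E(s)$, and we let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:intro}]
Assumption~\ref{ass:target} holds because $\hy\in L^\infty(\bbR_+,V)$. For smooth $\Omega$, the other two assumptions are checked in Section~\ref{sec:spaces}. Choose $M_*$ so that $h_M\le h_*$ for $M\ge M_*$, and apply Theorem~\ref{th:main}.
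\end{proof}

\section{Satisfiability of the assumptions}\label{sec:sat}

\subsection{Satisfiability of Assumptions~\ref{ass:norm} and~\ref{ass:dense}}\label{sec:spaces}
Let $\Omega$ be smooth. We recall the verification in \cite[Sects.~7.1--7.2]{PR}. Assumption~\ref{ass:norm} is immediate for the gradient. It is the second Korn inequality for the symmetric gradient, and the standard div--curl estimate for the curl \cite[App.~I, Prop.~1.4]{Temam}.

For the two model operators $\fkD$, the space $\fkV$ consists of the tangent fields of class $L^2$ or $W^{1,2}$, respectively, and $\bfV$ is closed in $V\times\fkV$. Let $(w,\phi)\in\bfH$ be orthogonal to $\bfV$. Smooth compactly supported solenoidal fields are dense in $H$, so $w=0$. Every smooth tangent field on $\partial\Omega$ is the trace of an element of $V$ \cite[Ch.~I, Thm.~2.4]{Temam}, so $\phi=0$. Thus $\bfV$ is dense in $\bfH$.

\subsection{Satisfiability of the placement condition}\label{sec:geom}
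Placements exist for all $\Omega$, $\theta$, and $h$. It suffices to cut $\Omega$ by a fine grid of half-open cubes and to select a fraction $\theta$ of each piece.

The cells in~\cite{PR} are disjoint open sets whose closures cover $\Omega$. We assign each remaining point of $\Omega$ to the first cell whose closure contains it. This changes neither the diameters nor the actuators. A set of diameter at most $h$ has volume at most $h^d$, so the volume condition in~\eqref{placement} follows from $\vol\omega_i\ge\theta h^d$.

\subsubsection{General domains}
In \cite[Assumption~5.1]{PR}, each cell lies in a ball of radius $r$, and its support $\omega_i$ is congruent to $r\omega_*$ for a fixed open set $\omega_*$. This is a $(2^{-d}\vol\omega_*,\,2r)$-placement. The extension operators required there play no role. Hence Theorem~\ref{th:main} applies to all the partitions of \cite[Thm.~6.1]{PR}.

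\subsubsection{Polygons and the disk}
In the refinements of rectangles and triangles in~\cite{PR}, each pair $(\clO_i,\omega_i)$ is similar to one of finitely many fixed pairs. The ratio $\vol\omega_i/\vol\clO_i$ therefore takes finitely many values, while the diameters tend to zero.

For $M\ge2$, the unit disk is divided in~\cite{PR} into a central disk of radius $3/(4M)$ and $M-1$ rings of a common width $\rho\in[1/M,2/M]$. The $k$th ring has outer radius at most $(k+1)\rho$ and is cut into $6k$ equal sectors. Each sector has diameter at most
\[
\rho+\frac{\pi(k+1)\rho}{3k}\le\frac7M\eqqcolon h_M,
\]
and the central disk obeys the same bound. There are at most $3M^2$ supports. They are congruent, and their total area is bounded below independently of $M$. Thus $\vol\omega_i\ge\theta h_M^2$ with a fixed $\theta>0$.

\subsection{Remarks}
The following observations are not used in the proofs above. They show that two features of Theorem~\ref{th:main} are necessary.

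\begin{remark}[The initial times]
For a Leray--Hopf solution, the decay estimate can hold from $s$ only if $s\in\clS(Y)$. Indeed, it implies $E(r)\le E(s)$ for $r>s$. Writing~\eqref{energy} from $r\in\clS(Y)$ and letting $r\downarrow s$, we obtain~\eqref{energy} from $s$.
\end{remark}

\begin{remark}[The weight $\beta$]\label{rem:weight}
If $\beta\ne1$, the unweighted norm $\norm{Y}{\bfH,1}$ can increase, whatever the placement and the gain. Take the unit disk, $\hy=0$, $\oL=\nabla$, and $\fkD=\alpha\mathbf 1$. Let $Y$ be a weak solution starting from a smooth $Y_0=(y_0,\varphi_0)\in\bfV$, and put
\[
R\coloneqq\bigl(\Pi(\nu\Delta y_0-(y_0\cdot\nabla)y_0)-\lambda Py_0,\ -\beta^{-1}(\alpha\varphi_0+\nu\fkL y_0)\bigr)\in\bfH.
\]
By~\eqref{green}, $W=Y-Y_0$ solves~\eqref{weak} with $y_0$ in place of $\hy$ and with right-hand side $(R,Z)_{\bfH,\beta}$. Its energy equality and the Gronwall lemma give $\norm{W(t)}{\bfH,\beta}^2+\int_0^t\norm{W}{\bfV}^2=O(t^2)$ as $t\downarrow0$. Integrating its equation then gives $(W(t),Z)_{\bfH,\beta}=t(R,Z)_{\bfH,\beta}+O(t^{3/2})$ for $Z\in\bfV$, so $W(t)/t\rightharpoonup R$ in $\bfH$. The right derivative of $\frac12\norm{Y}{\bfH,1}^2$ at $t=0$ is therefore
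\[
(R,Y_0)_{\bfH,1}=\nu(1-\beta^{-1})(\fkL y_0,\varphi_0)_{L^2_\partial}-\nu\norm{\nabla y_0}{L^2}^2-\lambda\norm{Py_0}{L^2}^2-\alpha\beta^{-1}\norm{\varphi_0}{L^2_\partial}^2.
\]
Choose $y_0=(1+\sigma n^{-1/2}|x|^{2n})(-x_2,x_1)$, where $\sigma$ is the sign of $\beta-1$. These fields are bounded in $V$, whereas
\[
(\fkL y_0,\varphi_0)_{L^2_\partial}=2\pi\bigl(1+\sigma(2n+1)n^{-1/2}\bigr)\bigl(1+\sigma n^{-1/2}\bigr)\longrightarrow\sigma\infty.
\]
Hence the derivative is positive for large $n$.
\end{remark}

\end{document}
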